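# Higher-Order Filtered Tournaments: Deterministic Tucker Compression with the HOSVD Factor on Any Processor Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic parallel algorithm that computes a Tucker approximation, of prescribed ranks, of an order-$d$ tensor stored by blocks on a grid of $P$ processors. In exact arithmetic its squared Frobenius error is at most $d$ times the best possible, on every grid and for every reduction tree. This is the guarantee of the higher-order SVD. The corresponding factor for higher-order QR with tournament pivoting grows with $P$, the ranks and the mode sizes.

Suppose that the mode sizes are $n$, the ranks are $k$, the grid sides are powers of two, and the blocks are equal with sides at least $6k$. Then one variant sends $5\log_2P$ messages, and another moves $O(d(k^d+kn+k^2\log^2P))$ words along the critical path. We also prove lower bounds for deterministic algorithms with a fixed communication pattern that deliver their result to one processor. They match the first count up to a constant. For fixed $d$, with a real number charged as one word, they match the second apart from its last term.

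## 1 Introduction

Large simulations and measurements produce tensors that do not fit on one processor. The usual layout cuts such a tensor into blocks, one for each processor of a $d$-dimensional grid. A compression algorithm should then be accurate, and it should move little data between processors.

The standard of accuracy for Tucker compression is the *higher-order singular value decomposition (HOSVD)* [6]. Its squared error is at most $d$ times that of the best approximation $\mathcal A_{\rm best}$ with the same ranks, and this factor is tight for HOSVD and its sequentially truncated form [8]. Parallel implementations [2, 3] keep the guarantee. However, they spend on the order of $n^{d+1}/P$ flops on a tensor with mode sizes $n$, and they communicate whole local blocks when they process a mode that is split among processors.

Frenkiel, Grigori and Beaupère [9] proposed a cheaper deterministic method, *higher-order QR with tournament pivoting (HO-QRTP)*, which builds on [4]. It has leading cost $4dkn^d/P$ flops and sends $O(d\log^2P)$ messages. For $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ and ranks $k_1,\dots,k_d$, their main bound is

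$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le d\Big(1+\max_i\widetilde f_i^{\,2}(n_i-k_i)\Big)\|\mathcal A-\mathcal A_{\rm best}\|_F^2,\qquad \widetilde f_i=\sqrt P\,P_r^{(i)}k_i^{\log_2P}f^{\log_2P+1}. \tag{1}$$

Here $f>1$, and $P_r^{(i)}$ is the height of the $i$th unfolded processor grid. Every level of the tournament multiplies the bound.

We show that this loss can be removed entirely. Our algorithm, the *higher-order filtered tournament (HO-FT)*, uses the same data layout and replaces pivot selection by the shrinkage step of Frequent Directions [10, 14]. For $d\ge2$, on any grid and in exact arithmetic, it returns an approximation with the prescribed ranks such that

$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le d\,\|\mathcal A-\mathcal A_{\rm best}\|_F^2. \tag{2}$$

The algorithm has two variants. The table gives their costs for mode sizes $n$, ranks $k$ and a $p\times\cdots\times p$ grid, where $p\ge2$ is a power of two dividing $n$ and $n/p\ge6k$.

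| Variant | Error factor | Messages | Words $W$ | Flops |
|---|---|---|---|---|
| Successive | $\min\{d,k+1\}$ | $O(d\log^2P)$ | $O(d(k^d+kn/p+k^2\log^2P))$ | $O(kn^d/P+kW)$ |
| Simultaneous | $d$ | $5\log_2P$ | $O(((2k)^d+dkn)\log P)$ | $O(dkn^d/P+kW)$ |

The word counts involve neither the block volume $(n/p)^d$ nor the size $(n/p)^{d-1}$ of the slice pieces exchanged by HO-QRTP. We also prove a more general statement. For every $\alpha>1$, a sequential Tucker algorithm with factor $\alpha$ can be run on a small reduced tensor, and the distributed computation inherits the factor $\alpha$ with no loss.

Two ideas lead to (2). First, a Frequent Directions sketch of a matrix can be converted into a sketch of its transpose with no loss of accuracy. This lets us merge along both directions of an unfolded grid. Second, whatever the tournament discards lowers the optimal error of the remaining tensor by a proportional amount. The final HOSVD therefore solves an easier problem, and the gain pays for the tournament.

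The closest earlier work is Frequent Directions, due to Liberty [14] and to Ghashami, Liberty, Phillips and Woodruff [10]. Its bounds are independent of the merge tree when a matrix is split in one direction, and Section 2.1 is taken from that work. It has also been adapted to the tubal rank of tensors [22]. Hierarchical SVDs merge truncated decompositions, either in one direction, with a bound that grows with the depth [12], or in two [21].

Randomized Tucker algorithms for distributed data appear in [17, 18]. Their guarantees are probabilistic and exceed the HOSVD bound by factors that depend on the sketch. We follow Minster, Li and Ballard [17] in first reducing every mode and then truncating a small core, and we take sequential truncation from [20]. To our knowledge, no earlier algorithm guarantees (2) on a general grid with communication independent of the block volume.

Section 2 recalls sketches and the Tucker format. Section 3 introduces filters and computes them on a grid. Section 4 presents HO-FT with its error bounds and costs, and Section 5 proves the lower bounds.

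## 2 Background

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. A *contraction* is a matrix of spectral norm at most one.

### 2.1 Sketches of a Matrix

Let $Z$ have $m$ rows and let $s\ge1$. A pair $(B,\delta)$, with $B\in\mathbb R^{m\times s}$ and $\delta\ge0$, is an *$s$-sketch* of $Z$ if the residual $R=ZZ^\intercal-BB^\intercal$ satisfies

$$0\preceq R\preceq\delta I,\qquad \operatorname{tr}R\ge(s+1)\delta. \tag{3}$$

These are Properties 1–3 of [10]. A matrix with at most $s$ columns, padded with zero columns, is a sketch of itself with $\delta=0$.

**Lemma 2.1.** *(Merging [10, Section 3.1]) Let $(B_1,\delta_1)$ and $(B_2,\delta_2)$ be $s$-sketches of $Z_1$ and $Z_2$. Let $M=[B_1\ B_2]$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and left singular vectors $u_j$. Put $\eta=\sigma_{s+1}^2$, and let $B$ have columns $(\sigma_j^2-\eta)^{1/2}u_j$ for $j\le s$. Then $(B,\delta_1+\delta_2+\eta)$ is an $s$-sketch of $[Z_1\ Z_2]$.*

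*Proof.* The new residual is the sum of the two old residuals and

$$MM^\intercal-BB^\intercal=\sum_j\min(\sigma_j^2,\eta)\,u_ju_j^\intercal .$$

This last matrix lies between $0$ and $\eta I$, and its trace is at least $(s+1)\eta$. Adding the three sets of inequalities gives (3). □

Sketches can thus be merged along any binary tree. A merge costs $O(ms^2)$ flops. An $m\times n$ matrix is sketched in $O(mns+ms^2)$ flops by merging groups of $s$ columns.

### 2.2 Tucker Decomposition of a Tensor

Fix $d\ge2$ and ranks $1\le k_i\le n_i$. We write $T_{(i)}$ for the mode-$i$ unfolding of a tensor $\mathcal T$. The product $\mathcal T\times_iM$ has mode-$i$ unfolding $MT_{(i)}$. Define

$$\operatorname{opt}(\mathcal T)=\min\big\{\|\mathcal T-\mathcal X\|^2:\ \operatorname{rank}X_{(i)}\le k_i\text{ for all }i\big\},\qquad \tau_i(\mathcal T)=\sum_{j>k_i}\sigma_j^2(T_{(i)}).$$

Thus $\operatorname{opt}(\mathcal A)=\|\mathcal A-\mathcal A_{\rm best}\|^2$.

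A mode product with a contraction multiplies each unfolding by a contraction, on the left or on the right. It therefore increases neither norms nor unfolding ranks. Consequently it increases neither $\operatorname{opt}$ nor any $\tau_i$.

**Theorem 2.2.** *(HOSVD [6], [11, Theorem 10.3]) Let $V_i$ contain $k_i$ leading left singular vectors of $T_{(i)}$, and let $\widehat{\mathcal T}=\mathcal T\times_1V_1V_1^\intercal\cdots\times_dV_dV_d^\intercal$. Then*

$$\|\mathcal T-\widehat{\mathcal T}\|^2\le\sum_i\tau_i(\mathcal T)\le d\operatorname{opt}(\mathcal T).$$

The processors form a $p_1\times\cdots\times p_d$ grid with $P=\prod_ip_i$. Mode $i$ is cut into $p_i$ intervals, and processor $(a_1,\dots,a_d)$ holds the corresponding block. The blocks with a fixed value of $a_i$ form a mode-$i$ *slab*.

Up to the order of its columns, each unfolding is a block matrix whose blocks are the unfoldings of the local tensors [9, Theorem 3.1]. Its block rows are the slabs. Column order plays no role below.

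## 3 Filters

A sketch summarizes the columns of a matrix. To compress a tensor we also need a linear map that shortens those columns.

We call a contraction $F\in\mathbb R^{m\times s}$ an *$s$-filter* of $Z$, of level $\delta$, if $(Z^\intercal F,\delta)$ is an $s$-sketch of $Z^\intercal$. With $D=(I-FF^\intercal)^{1/2}$, the residual of this sketch is $(DZ)^\intercal(DZ)$. The condition is therefore equivalent to

$$\|DZ\|_2^2\le\delta,\qquad\|DZ\|^2\ge(s+1)\delta. \tag{4}$$

The filter keeps $F^\intercal Z$ and discards $DZ$, and $\|Z\|^2=\|F^\intercal Z\|^2+\|DZ\|^2$.

### 3.1 Filter Example

Let $Z=\operatorname{diag}(2,1)$ and $s=1$. Projection on the first coordinate discards $\operatorname{diag}(0,1)$. This part has rank one, so a rank-one approximation could reproduce it exactly.

The filter $F=(\sqrt3/2,\,0)^\intercal$ discards more, namely $DZ=I$. However, every rank-one matrix misses at least half of the squared norm of $I$. In general, (4) ensures that a fixed share of the discarded part is unavoidable error.

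### 3.2 Filters from Sketches

The matrix $BB^\intercal+\delta I$ in the next proof is a regularized sketch of the kind used in [15]. We use it to pass from $Z$ to $Z^\intercal$.

**Lemma 3.1.** *(Transposition) If $(B,\delta)$ is an $s$-sketch of $Z$, then*

$$F=B(B^\intercal B+\delta I)^{-1/2} \tag{5}$$

*is an $s$-filter of $Z$ of the same level $\delta$. For $\delta=0$ the inverse is the pseudoinverse.*

*Proof.* If $\delta=0$, then $ZZ^\intercal=BB^\intercal$. Hence $FF^\intercal$ is the orthogonal projector onto the range of $Z$, and $DZ=0$.

Let $\delta>0$ and $J=BB^\intercal+\delta I$. An SVD of $B$ shows that $I-FF^\intercal=\delta J^{-1}$. Thus $F$ is a contraction and $D^2=\delta J^{-1}$. By (3), $ZZ^\intercal\preceq J$, so

$$\|DZ\|_2^2=\delta\|J^{-1/2}Z\|_2^2\le\delta.$$

Next, write $ZZ^\intercal=J-(\delta I-R)$. Since $0\preceq\delta J^{-1}\preceq I$ and $\delta I-R\succeq0$,

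$$\|DZ\|^2=\delta m-\operatorname{tr}\big(\delta J^{-1}(\delta I-R)\big)\ge\delta m-\operatorname{tr}(\delta I-R)=\operatorname{tr}R\ge(s+1)\delta.\qquad\square$$

This gives a tournament for a matrix that is split in both directions.

---

**Algorithm 1** Filter of a matrix on a two-dimensional grid

**Input:** A block matrix $Z=(Z_{ab})$ whose blocks have $s$ rows, with block columns $Z_{:b}$

**Output:** An $s$-filter $H$ of $Z$

1. Within each block column $b$, merge the pairs $(Z_{ab}^\intercal,0)$ into a pair $(B_b,\delta_b)$.
2. Obtain $E_b$ from $(B_b,\delta_b)$ by (5). Form the $s\times s$ products $Z_{ab}E_b$, which stack to $Z_{:b}E_b$.
3. Across the block columns, merge the pairs $(Z_{:b}E_b,\delta_b)$ into a pair $(B,\delta)$.
4. Obtain $H$ from $(B,\delta)$ by (5).

---

**Theorem 3.2.** *For any reduction trees, Algorithm 1 returns an $s$-filter of $Z$.*

*Proof.* Each $Z_{ab}^\intercal$ has $s$ columns and so is a sketch of itself. By Lemma 2.1, $(B_b,\delta_b)$ is a sketch of $Z_{:b}^\intercal$. By Lemma 3.1, $E_b$ is a filter of $Z_{:b}^\intercal$ of level $\delta_b$. By definition, this means that $(Z_{:b}E_b,\delta_b)$ is a sketch of $Z_{:b}$. Lemma 2.1 now shows that $(B,\delta)$ is a sketch of $Z$, and Lemma 3.1 shows that $H$ is a filter of $Z$. □

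## 4 Algorithm HO-FT: Low-Rank Approximation of a Tensor with Filtered Tournaments

Choose sketch sizes $s_i\ge k_i$ and partition the modes into ordered *groups*. The filters for the modes of one group are all computed from the same tensor. In the *successive* variant every mode is its own group. In the *simultaneous* variant all modes form one group.

The first stage reduces every local block to size $s_1\times\cdots\times s_d$. The second stage reduces the whole tensor to that size.

---

**Algorithm 2** HO-FT

**Input:** A block-distributed tensor $\mathcal A$, ranks $k_i$, sizes $s_i$, and groups of modes

**Output:** A Tucker decomposition $\widetilde{\mathcal A}=\mathcal C\times_1U_1\cdots\times_dU_d$ with ranks at most $k_i$

1. Set $\mathcal T=\mathcal A$.
2. **Stage 1.** For each group $I$:
   - For each $i\in I$ and each mode-$i$ slab $a$, compute $s_i$-sketches of the mode-$i$ unfoldings of its blocks and merge them. Obtain a filter $F_{i,a}$ by (5).
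   - Put $F_i=\operatorname{diag}(F_{i,1},\dots,F_{i,p_i})$. Multiply $\mathcal T$ by $F_i^\intercal$ in every mode $i\in I$.
3. **Stage 2.** For each group $I$:
   - For each $i\in I$, compute an $s_i$-filter $H_i$ of $T_{(i)}$ by Algorithm 1.
   - Multiply $\mathcal T$ by $H_i^\intercal$ in every mode $i\in I$.
4. Set $\mathcal G=\mathcal T\in\mathbb R^{s_1\times\cdots\times s_d}$. Use a sequential solver, by default HOSVD, to compute an approximation $\widehat{\mathcal G}=\mathcal C\times_1V_1\cdots\times_dV_d$ with $V_i\in\mathbb R^{s_i\times k_i}$.
5. Return $\mathcal C$ and $U_i=F_iH_iV_i$.

---

Orthonormal factors, if required, come from one tall-and-skinny QR factorization per mode [7]. The triangular factors are absorbed into $\mathcal C$, which leaves $\widetilde{\mathcal A}$ unchanged.

### 4.1 Error Bounds

Define

$$\theta_i=\frac{k_i}{s_i+1-k_i},\qquad\Gamma=1+\max_{\text{groups }I}\ \sum_{i\in I}\theta_i .$$

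The following lemma describes one update of $\mathcal T$ in either stage.

**Lemma 4.1.** *Let $I$ be a set of modes. For each $i\in I$, cut $T_{(i)}$ into row blocks $Z_{i,a}$. Let $F_i$ be block diagonal, with its $a$th block an $s_i$-filter of $Z_{i,a}$. Let $\mathcal T'$ result from multiplying $\mathcal T$ by $F_i^\intercal$ in all modes $i\in I$, and put $\Delta=\|\mathcal T\|^2-\|\mathcal T'\|^2$. Then*

$$\Delta\le\Big(1+\sum_{i\in I}\theta_i\Big)\big(\operatorname{opt}(\mathcal T)-\operatorname{opt}(\mathcal T')\big), \tag{6}$$

$$\Delta\le\sum_{i\in I}(1+\theta_i)\big(\tau_i(\mathcal T)-\tau_i(\mathcal T')\big). \tag{7}$$

*Proof.* Let $\delta_{i,a}$ be the levels of the filters, and put $\delta_i=\sum_a\delta_{i,a}$. The matrix $D_i=(I-F_iF_i^\intercal)^{1/2}$ is block diagonal, and we call its blocks $D_{i,a}$. Let $L$ be the linear map that applies all the products $\times_iF_i^\intercal$, and set

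$$q(\mathcal Y)=\|\mathcal Y\|^2-\|L\mathcal Y\|^2 .$$

Products in different modes commute, so we may apply them in any order. For a chosen order, telescoping gives

$$q(\mathcal Y)=\sum_{i\in I}q_i(\mathcal Y),\qquad q_i(\mathcal Y)=\|D_iY_{(i)}N_i\|^2 .$$

Here $N_i$ is a Kronecker product of identities and of the $F_j$ that precede $i$. It is a contraction, and it is the identity when $i$ comes first.

Let $\mathcal X$ satisfy $\operatorname{rank}X_{(i)}\le k_i$ for all $i\in I$. By (4), $\|D_{i,a}Z_{i,a}N_i\|_2^2\le\delta_{i,a}$. The matching row block of $D_iX_{(i)}N_i$ has rank at most $k_i$. By the Eckart–Young theorem, subtracting it lowers the squared Frobenius norm by at most $k_i\delta_{i,a}$. Summing over $a$ gives

$$q_i(\mathcal T-\mathcal X)\ge q_i(\mathcal T)-k_i\delta_i. \tag{8}$$

We use (8) in two ways. First, summing over $i$ gives

$$\Delta\le q(\mathcal T-\mathcal X)+\sum_{i\in I}k_i\delta_i .$$

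Second, fix $i$ and choose an order in which it comes first. Then $q_i(\mathcal T)\ge(s_i+1)\delta_i$ by (4). Since every $q_j$ is nonnegative,

$$q(\mathcal T-\mathcal X)\ge(s_i+1-k_i)\delta_i .$$

The function $q$ does not depend on the order, so $k_i\delta_i\le\theta_i\,q(\mathcal T-\mathcal X)$ for every $i\in I$. Hence

$$\Delta\le\Big(1+\sum_{i\in I}\theta_i\Big)\big(\|\mathcal T-\mathcal X\|^2-\|\mathcal T'-L\mathcal X\|^2\big). \tag{9}$$

Take $\mathcal X$ to be a best Tucker approximation of $\mathcal T$. The ranks of $L\mathcal X$ are at most $k_1,\dots,k_d$, so $\|\mathcal T'-L\mathcal X\|^2\ge\operatorname{opt}(\mathcal T')$. This proves (6).

For (7), note that $\Delta=\sum_iq_i(\mathcal T)\le\sum_i\|D_iT_{(i)}\|^2$. Apply (9) to the single mode $i$, with $X_{(i)}$ a best rank-$k_i$ approximation of $T_{(i)}$. This gives

$$\|D_iT_{(i)}\|^2\le(1+\theta_i)\big(\tau_i(\mathcal T)-\tau_i(\mathcal T\times_iF_i^\intercal)\big).$$

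Finally, $\tau_i(\mathcal T')\le\tau_i(\mathcal T\times_iF_i^\intercal)$, because the remaining products are contractions. □

We now turn to the main result.

**Theorem 4.2.** *Run Algorithm 2 in exact arithmetic, with any grid, any block sizes and any reduction trees. If the solver in step 4 satisfies $\|\mathcal G-\widehat{\mathcal G}\|^2\le\alpha\operatorname{opt}(\mathcal G)$, then*

$$\|\mathcal A-\widetilde{\mathcal A}\|^2\le\max\{\alpha,\Gamma\}\,\|\mathcal A-\mathcal A_{\rm best}\|^2. \tag{10}$$

*If the solver is HOSVD, then also*

$$\|\mathcal A-\widetilde{\mathcal A}\|^2\le\sum_{i=1}^d(1+\theta_i)\sum_{j>k_i}\sigma_j^2(A_{(i)}). \tag{11}$$

*Proof.* Let $L$ multiply by $(F_iH_i)^\intercal$ in every mode $i$. Then $L$ is a contraction, $\mathcal G=L\mathcal A$, and $\widetilde{\mathcal A}=L^\intercal\widehat{\mathcal G}$. Therefore

$$\begin{aligned}\|\mathcal A-\widetilde{\mathcal A}\|^2&=\|\mathcal A\|^2-2\langle\mathcal G,\widehat{\mathcal G}\rangle+\|L^\intercal\widehat{\mathcal G}\|^2\\&\le\big(\|\mathcal A\|^2-\|\mathcal G\|^2\big)+\|\mathcal G-\widehat{\mathcal G}\|^2.\end{aligned} \tag{12}$$

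Lemma 4.1 applies to every update of $\mathcal T$. In Stage 1 the row blocks are the slabs, and their filters are valid by Lemmas 2.1 and 3.1. In Stage 2 there is a single row block, and its filter is valid by Theorem 3.2.

No update increases $\operatorname{opt}$, so summing (6) over the updates gives

$$\|\mathcal A\|^2-\|\mathcal G\|^2\le\Gamma\big(\operatorname{opt}(\mathcal A)-\operatorname{opt}(\mathcal G)\big).$$

Together with (12), this yields

$$\|\mathcal A-\widetilde{\mathcal A}\|^2\le\Gamma\big(\operatorname{opt}(\mathcal A)-\operatorname{opt}(\mathcal G)\big)+\alpha\operatorname{opt}(\mathcal G).$$

Since $0\le\operatorname{opt}(\mathcal G)\le\operatorname{opt}(\mathcal A)$, we obtain (10).

Similarly, no update increases any $\tau_i$, so summing (7) gives

$$\|\mathcal A\|^2-\|\mathcal G\|^2\le\sum_i(1+\theta_i)\big(\tau_i(\mathcal A)-\tau_i(\mathcal G)\big).$$

Theorem 2.2 bounds the last term of (12) by $\sum_i\tau_i(\mathcal G)$. Adding the two bounds proves (11). □

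From now on, write

$$K=\prod_ik_i,\qquad S=\prod_is_i,\qquad k=\max_ik_i,\qquad s=\max_is_i .$$

**Corollary 4.3.** *In exact arithmetic, the following hold on every grid.*

1. *The successive variant with HOSVD and $s_i=k_i-1+\lceil k_i/(d-1)\rceil$ has error factor at most $\min\{d,k+1\}$. Here $s_i<2k_i$ and $S<4K$.*
2. *The simultaneous variant with HOSVD and $s_i=k_i-1+\lceil dk_i/(d-1)\rceil$ has error factor at most $d$. Here $s_i<3k_i$ and $S<3\cdot2^dK$.*
3. *Let $\alpha>1$. The successive variant with any solver of factor $\alpha$ and $s_i=k_i-1+\lceil k_i/(\alpha-1)\rceil$ has error factor at most $\alpha$.*

*Proof.* In part 3, $\theta_i\le\alpha-1$, so $\Gamma\le\alpha$ and (10) applies.

Taking $\alpha=d$ gives the factor $d$ in part 1. If $k\le d-1$, then $s_i=k_i$ for all $i$. In that case HOSVD reproduces $\mathcal G$ exactly and $\Gamma=k+1$. The size bounds follow from $s_i<k_id/(d-1)$ and $(d/(d-1))^d\le4$.

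In part 2, $\theta_i\le(d-1)/d$, so $\Gamma\le d$. The size bounds follow from $s_i<2k_i\big(1+\frac1{2(d-1)}\big)$ and $\big(1+\frac1{2(d-1)}\big)^d<3$. □

Bound (11) is the counterpart of Theorem 4.2 of [9]. It replaces the factor $1+\widetilde f_i^{\,2}(n_i-k_i)$ by at most $\min\{d,k_i+1\}$ in the successive variant, and by less than $2$ in the simultaneous variant.

With an exact solver, part 3 gives the factor $1+\varepsilon$ from sketches of size $s_i<k_i(1+1/\varepsilon)$. We make no claim about the running time of that solver.

### 4.2 Cost of the Simultaneous Variant

For the cost analysis, assume that $P\ge2$, that every $p_i$ is a power of two, and that all blocks have sides $b_i=n_i/p_i$. Put $N=\prod_in_i$.

In one round, each processor exchanges a message with at most one partner. The *message count* is the number of rounds. The *word count* is the sum, over the rounds, of the length of the longest message. A real number is one word, and an SVD of an $m\times n$ matrix is charged $O(mn\min\{m,n\})$ flops.

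We view the grid as a hypercube in which $\log_2p_j$ directions belong to mode $j$. A *sweep* consists of one exchange in each of the $\log_2P$ directions. Partners merge their sketches in the same fixed order and so obtain identical results.

In both variants, processor $(a_1,\dots,a_d)$ finishes with $\mathcal C$ and with the $a_i$th row block of each $U_i$.

**Proposition 4.4.** *Suppose that $b_i\ge s_i$ for all $i$, and put $W_1=(S+\sum_is_in_i)\log_2P$. The simultaneous variant with HOSVD takes $5\log_2P$ messages, $O(W_1)$ words and $O(dsN/P+sW_1)$ flops.*

*Proof.* Each processor first sketches the $d$ unfoldings of its block. This costs $O(dsN/P+s\sum_is_ib_i)$ flops. We then perform five sweeps. In each description, $j$ is the mode to which the current direction belongs.

1. Partners merge their mode-$i$ sketches for all $i\ne j$, using $O(\sum_is_ib_i)$ words. After the sweep, each processor has the sketches of its $d$ slabs. It applies their filters locally, which completes Stage 1.
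2. Partners merge the sketches from step 1 of Algorithm 1 for mode $j$, using $S+1$ words.
3. Partners concatenate their pieces of $Z_{:b}E_b$ for mode $j$, using at most $p_js_j^2$ words.
4. Partners merge the sketches from step 3 of Algorithm 1 for all modes $i\ne j$, using $O(\sum_ip_is_i^2)$ words. After the sweep, every processor knows all the $H_i$.
5. Each processor multiplies its block, in every mode $i$, by the transpose of the $a_i$th row block of $H_i$. The sweep sums these tensors, using $S$ words per exchange, and leaves $\mathcal G$ on every processor.

Steps 4 and 5 of Algorithm 2 are then local. Since $p_is_i\le n_i$, the word count is $O(W_1)$.

Each merge, and each evaluation of (5), costs $O(s)$ flops per entry of the sketch. The local mode products and the HOSVD cost $O(dsN/P)$ flops, because $S\le N/P$. Forming the rows of the $U_i$ costs $O(s\sum_is_ib_i)$ flops. □

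### 4.3 Cost of the Successive Variant

To remove the factor $\log P$ from the main terms of the word count, we distribute the merges themselves. The schedule is the recursive halving used in collective communication [19].

Let $M=[B_1\ B_2]$ be as in Lemma 2.1, and let $v_j$ be the eigenvectors of the $2s\times2s$ matrix $M^\intercal M$. The merged sketch has columns $(1-\eta/\sigma_j^2)^{1/2}Mv_j$, taken to be zero when $\sigma_j=0$. If $M$ is distributed by rows, a merge therefore needs only an all-reduce of $M^\intercal M$. Likewise, (5) needs only an all-reduce of $B^\intercal B$.

**Lemma 4.5.** *Let each of $2^h$ processors hold an $m\times s$ sketch. All of them can obtain the merged sketch with $O(h^2)$ messages, $O(ms+s^2h^2)$ words and $O(ms^2+s^3h^2)$ flops.*

*Proof.* Before level $t$, each team of $2^{t-1}$ processors holds one sketch distributed by rows, and all teams use the same row partition. We pair the teams. Corresponding members split their common set of rows in half and exchange data. Each then holds at most $\lceil m/2^t\rceil$ rows of $M$.

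The combined team all-reduces $M^\intercal M$, using $t$ messages of $O(s^2)$ words, and forms its rows of the new sketch. Level $t$ thus costs $O(s\lceil m/2^t\rceil+s^2t)$ words and $O(s^2\lceil m/2^t\rceil+s^3+s^2t)$ flops.

Summing over $t\le h$ gives the stated bounds. Reversing the row splits then gathers the result on all processors, using $h$ messages and $O(ms+sh)$ words. □

**Proposition 4.6.** *Put $W_2=dS+\sum_is_ib_i+ds^2\log_2^2P$. The successive variant takes $O(d\log^2P)$ messages and $O(W_2)$ words. If $b_i\ge2s_i$ for all $i$ and the solver is HOSVD, it takes $O(sN/P+sW_2)$ flops.*

*Proof.* In Stage 1, apply Lemma 4.5 within each mode-$i$ slab, with $m=b_i$. Apart from the $O(b_is_i^2)$ term already covered by $sW_2$, local sketching and filtering cost $O(s)$ flops per entry of the current block. If $b_i\ge2s_i$, the block volume at least halves after each mode. These costs therefore sum to $O(sN/P)$.

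Now consider mode $i$ in Stage 2.

- For step 1 of Algorithm 1, use Lemma 4.5 with $m=S/s_i$.
- Leave each sketch $Z_{:b}E_b$ distributed by rows over the $p_i$ processors of block column $b$.
- To merge two block columns, corresponding processors exchange their $s_i\times s_i$ pieces and the levels. Each block column then all-reduces the Gram matrix. There are at most $\log_2P$ such merges along the critical path.
- One further all-reduce gives each processor its row block of $H_i$.
- Form the product with $H_i^\intercal$ by summing local products over $p_i$ processors. Recursive halving and doubling does this with $O(\log P)$ messages and $O(S+\log P)$ words.

The $p_i$ processors now hold identical blocks, and they repeat the later computations independently of one another.

Each mode of Stage 2 thus costs $O(\log^2P)$ messages and $O(S+s^2\log^2P)$ words. Its flop count is $O(s)$ times that word bound. Steps 4 and 5 of Algorithm 2 are local and, with HOSVD, cost $O(dsS+s\sum_is_ib_i)$ flops. □

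Substituting the sizes from Corollary 4.3 gives the table in Section 1.

## 5 Communication Lower Bounds

We now require one processor, the *root* $(1,\dots,1)$, to finish with the result. HO-FT meets this requirement after one more sweep, which gathers the factors in $O(\sum_ik_in_i)$ words.

Assume that $P\ge2$, and number the modes so that $p_1\ge2$. Assume also that all blocks have sides $b_i\ge k_i$, and that $k_i\le\prod_{j\ne i}k_j$ for every $i$. The last condition holds for the multilinear rank of any nonzero tensor.

To count bits, we regard the root and the rest of the machine as the two parties of a deterministic protocol [13]. If they exchange at most $c$ bits, there are at most $2^c$ transcripts. Moreover, if two input pairs give the same transcript, then so do the pairs obtained by swapping their second components.

Parts 1 and 2 below are standard counting arguments. Related bounds appear in [5] for distributed PCA and in [1] for forming a Tucker core. Part 3 shows that a cost proportional to $K$ remains even when no core is requested.

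**Theorem 5.1.** *Under these assumptions, let $1\le\alpha<\infty$ and consider deterministic algorithms.*

1. *If the root obtains a Tucker approximation with error factor $\alpha$, and the communication pattern is fixed in advance, then at least $\log_2P$ rounds are needed.*
2. *If the root obtains a Tucker approximation with error factor $\alpha$ for all tensors with integer entries in $[-2^{w-1},2^{w-1}]$, then in the worst case it exchanges at least $w\max\{K,\frac12\max_ik_in_i\}$ bits.*
3. *Suppose that the root is only required to obtain $U_1\in\mathbb R^{n_1\times k_1}$ such that*
$$\|(I-U_1U_1^+)A_{(1)}\|^2\le\alpha\operatorname{opt}(\mathcal A)$$
*for all tensors with entries in $\{0,\pm1\}$. Then in the worst case it exchanges at least $K/(2(\alpha+1)^2)-2$ bits.*

*Proof.* In parts 1 and 2, every tensor with $\operatorname{opt}(\mathcal A)=0$ must be recovered exactly.

**Part 1.** After $t$ rounds, the state of the root depends on at most $2^t$ blocks. If $2^t<P$, the root cannot distinguish the zero tensor from a tensor with one nonzero entry in one of the other blocks.

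**Part 2.** Let $\Omega$ be the $k_1\times\cdots\times k_d$ box at the first corner of the block of processor $(2,1,\dots,1)$. Every tensor supported on $\Omega$ has $\operatorname{opt}=0$ and vanishes on the root. There are at least $2^{wK}$ such tensors, and they need distinct transcripts.

Next, fix a mode $i$ and choose $k_i$ mode-$i$ fibers that meet $\Omega$. Allow arbitrary entries on these fibers outside the block of the root, and zeros elsewhere. There are at least $k_in_i/2$ free entries. The mode-$i$ unfolding has at most $k_i$ nonzero columns, and every other unfolding $j$ has at most $k_j$ nonzero rows. Hence $\operatorname{opt}=0$ again, and these tensors also need distinct transcripts.

**Part 3.** Place two sign tensors of size $k_1\times\cdots\times k_d$ in an otherwise zero tensor, one at the first corner of the root's block and one on $\Omega$. Call their mode-1 unfoldings $X$ and $Y$. The nonzero part of $A_{(1)}$ is then $\begin{bmatrix}X\\Y\end{bmatrix}$.

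At least a quarter of all sign matrices $X$ have full row rank. Indeed, a $j$-dimensional subspace is determined by some $j$ of its coordinates, so it contains at most $2^j$ sign vectors. The rows have length $K/k_1\ge k_1$. The fraction with independent rows is therefore at least $\prod_{j\ge1}(1-2^{-j})>1/4$.

Suppose that at most $c$ bits are exchanged. Then there is a set $\mathcal S\subset\{\pm1\}^K$ of full-rank matrices, of density $\mu\ge2^{-c-2}$, such that all inputs $(X,X)$ with $X\in\mathcal S$ give the same transcript.

Let $g(x)$ be the Hamming distance from $x$ to $\mathcal S$. Changing one coordinate changes $g$ by at most one. For such a function and uniformly random $x$, the bounded differences inequality [16] states that

$$\Pr(g\le\mathbb Eg-t)\le e^{-2t^2/K}.$$

Taking $t=\mathbb Eg$ gives $\mathbb Eg\le\sqrt{K\ln(1/\mu)/2}$. By symmetry, some $x$ satisfies $g(x)+g(-x)\le2\mathbb Eg$. Let $X$ and $Y$ be points of $\mathcal S$ nearest to $x$ and $-x$. The number $h$ of positions in which they agree is the distance from $X$ to $-Y$, so

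$$h\le\sqrt{2K\ln(1/\mu)}\le\sqrt{2K(c+2)}. \tag{13}$$

On input $(X,X)$ the optimal error is zero. Since $X$ has full row rank, the range of $U_1$ must be exactly the space of vectors $(y,y)$, $y\in\mathbb R^{k_1}$, supported on the two sets of rows.

On input $(X,Y)$ the root has the same data and sees the same transcript, so it returns the same $U_1$. Its error is

$$\tfrac12\|X-Y\|^2=2(K-h).$$

Projection on the vectors $(y,-y)$ instead gives an approximation with admissible ranks. Thus

$$\operatorname{opt}(\mathcal A)\le\tfrac12\|X+Y\|^2=2h .$$

The guarantee forces $K-h\le\alpha h$, that is, $h\ge K/(\alpha+1)$. Combining this with (13) proves the claim. □

By part 1, the message count of the simultaneous variant is optimal up to an absolute constant, among algorithms with a fixed pattern.

For fixed $d$, part 2 requires $\Omega(K+\sum_ik_in_i)$ words of $w$ bits. Including the final gather, the successive variant uses $O(K+\sum_ik_in_i+k^2\log^2P)$ words. The bounds agree whenever the last term does not dominate, with the convention that a real number is one word. By Corollary 4.3, the same comparison holds for every fixed factor $\alpha>1$ if local computation is not restricted.

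## 6 Conclusion

HO-FT keeps the block distribution of HO-QRTP and replaces the factor in (1) by $d$, with no dependence on the number of processors, the mode sizes or the ranks. More generally, the distributed reduction preserves the approximation factor $\alpha>1$ of whichever solver is applied to the reduced tensor. Under the assumptions of Sections 4.2 and 5, one variant has optimal latency. The other has optimal bandwidth for fixed order, apart from an additive term $k^2\log^2P$.

These bounds concern a new algorithm. They do not sharpen the analysis of HO-QRTP itself, and the factors are not built from selected rows or columns. We have not analyzed rounding errors or carried out experiments. In particular, the Gram matrices of Section 4.3 would need care in finite precision. We also leave open whether one schedule can attain both communication lower bounds at once.

## References

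[1] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation*, arXiv:2207.10437, 2022.

[2] W. Austin, G. Ballard, and T. G. Kolda, *Parallel tensor compression for large-scale scientific data*, IPDPS, 2016.

[3] G. Ballard, A. Klinvex, and T. G. Kolda, *TuckerMPI: A parallel C++/MPI software package for large-scale data compression via the Tucker tensor decomposition*, ACM Trans. Math. Software, 46 (2020).

[4] M. Beaupère and L. Grigori, *Communication avoiding low rank approximation based on QR with tournament pivoting*, preprint, 2020.

[5] C. Boutsidis, D. P. Woodruff, and P. Zhong, *Optimal principal component analysis in distributed and streaming models*, STOC, 2016.

[6] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

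[7] J. Demmel, L. Grigori, M. Hoemmen, and J. Langou, *Communication-optimal parallel and sequential QR and LU factorizations*, SIAM J. Sci. Comput., 34 (2012), pp. A206–A239.

[8] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

[9] D. Frenkiel, L. Grigori, and M. Beaupère, *Higher-order QR with tournament pivoting for tensor compression*, hal-03079236v2, 2020. Statements and numbering refer to this version.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, *Frequent Directions: Simple and deterministic matrix sketching*, SIAM J. Comput., 45 (2016), pp. 1762–1792; arXiv:1501.01711.

[11] W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, Springer, 2012.

[12] M. A. Iwen and B. W. Ong, *A distributed and incremental SVD algorithm for agglomerative data analysis on large networks*, arXiv:1601.07010, 2016.

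[13] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[14] E. Liberty, *Simple and deterministic matrix sketching*, KDD, 2013.

[15] L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang, *Robust Frequent Directions with application in online learning*, J. Mach. Learn. Res., 20 (2019).

[16] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[17] R. Minster, Z. Li, and G. Ballard, *Parallel randomized Tucker decomposition algorithms*, arXiv:2211.13028, 2022.

[18] Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, arXiv:1904.10951, 2019.

[19] R. Thakur, R. Rabenseifner, and W. Gropp, *Optimization of collective communication operations in MPICH*, Int. J. High Perform. Comput. Appl., 19 (2005), pp. 49–66.

[20] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

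[21] V. Vasudevan and M. Ramakrishna, *A hierarchical singular value decomposition algorithm for low rank matrices*, arXiv:1710.02812, 2017.

[22] Q. Yi, C. Wang, K. Wang, and Y. Wang, *Effective streaming low-tubal-rank tensor approximation via Frequent Directions*, arXiv:2108.10129, 2021.
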